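# Hitting-Time Limits of Networked Policy Gradient Play in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We determine how the communication network limits policy gradient play when agents track each other's parameters by local averaging. Let the potential have an $L$-Lipschitz gradient and initial gap $\Delta$. For any time-invariant weights with maximal hitting time $\tau$, reaching a small gradient norm $\epsilon$ takes $\Omega(\tau L\Delta/\epsilon^2)$ iterations in the worst case. This holds for sampled gradients with step sizes up to $1/L$, and for exact gradients with any deterministic nonnegative step sizes, heavy-ball momentum, or Adam. If the weights are reversible, are shared by all tracked parameters, and have self-weights bounded below, a constant step size attains this order, up to a noise term that does not involve the network. For general time-invariant weights, exact gradients, and a common step-size schedule, an extra factor logarithmic in the number of agents is sufficient and sometimes necessary. On a time-varying sequence of stars, the lower bound is exponential in the number of agents.**

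## I. Introduction

Agents that learn over a communication network act on information that reaches them late and second hand. This matters especially in multi-agent reinforcement learning with networked policies, where an agent's policy depends on the parameters of the others.

Markov potential games are a natural setting in which to measure the cost, because gradient play with full information is gradient ascent on one function. Aydın and Eksin [1] study a policy gradient algorithm for these games in which beliefs about parameters are averaged over a time-varying network. They prove convergence to stationarity in probability. We ask how fast this algorithm can be made on a given network.

The answer is governed by the hitting time of the random walk defined by the weights. A parameter change needs about that long to make up a constant share of every agent's belief (Lemma 1). We construct games in which this delay is paid $\Omega(L\Delta/\epsilon^2)$ times (Theorem 1), even if agents take very long steps to be noticed sooner (Theorem 2). For reversible weights shared by all parameters, we bound all agents' gradient errors together with no loss in the number of agents $N$ (Lemma 3). This yields a matching upper bound (Theorem 3).

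Earlier studies of networked policy gradient play give convergence guarantees [1], [2], later strengthened to almost sure convergence with a rate [3]. Similar belief updates are used in strongly monotone games [4]. To our knowledge, no lower bound or sharp network dependence was known for the algorithm of [1]. The closest lower bounds concern sums of nonconvex functions [5], [6] and distributed saddle problems [7]. In particular, [6] proves $\Omega(DL\Delta/\epsilon^2)$ for diameter $D$. That bound counts the rounds until any information arrives. It shows no slowdown on the complete graph, where averaging costs a factor $N$.

Our constructions build on the chain functions of [8] and the resisting oracles of [9]. The relation between hitting times and Dirichlet forms is classical [10], and is applied to dynamic graphs in [11]. The star sequence is due to [12], and a variant slows down consensus in [13].

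The contributions are *i)* lower bounds for every given weight sequence, *ii)* the exact order of the noise-free complexity for time-invariant, reversible, shared weights with self-weights bounded below, and *iii)* a sharp logarithmic gap for general time-invariant weights under common step sizes.

## II. Markov Potential Games

Agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, play a Markov game with discount factor $\gamma$. Agent $i$ owns the block $\theta_i$ of a parameter $\theta\in\mathbb R^M$. At state $\mathsf s$ it draws an action from $\pi_{i,\theta}(\cdot|\mathsf s)$, which may depend on all of $\theta$. The joint policy is $\Pi_\theta=\prod_i\pi_{i,\theta}$, and $u_i(\theta)$ is the expected discounted reward of agent $i$.

**Definition 1 (Smooth Markov Potential Games)** *A game belongs to $\mathcal C(L,\Delta)$ if there is a potential $u$ such that $\nabla_iu_i=\nabla_iu$ for all $i$, the full gradient $\nabla u$ is $L$-Lipschitz, and $\sup u-u(0)\le\Delta$.*

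A parameter is *$\epsilon$-stationary* if $\|\nabla u(\theta)\|\le\epsilon$. Play starts from $\theta_0=0$ with correct beliefs.

## III. Policy Gradient Play with Networked Agents

### A. Gradient Estimates and Update Rules

Agent $i$ holds a belief $\hat\theta^i_t\in\mathbb R^M$ with $\hat\theta^i_{i,t}=\theta_{i,t}$. It updates

$$\theta_{i,t+1}=\theta_{i,t}+d_{i,t},\qquad d_{i,t}=\alpha_tg_{i,t}.\tag{1}$$

Gradients are *exact* if $g_{i,t}=\nabla_iu(\hat\theta^i_t)$. They are *sampled* if they come from the random-horizon estimator of [14], which [1] adapts to networked policies:

$$g_{i,t}=\frac{1}{1-\gamma}\,\hat Q_i\,\nabla_i\log\Pi_{\hat\theta^i_t}(a|\mathsf s).\tag{2}$$

Here $(\mathsf s,a)$ is reached after $\mathrm{Geom}(1-\gamma)$ steps. The estimate $\hat Q_i$ sums the rewards from $(\mathsf s,a)$ onward, with discount $\gamma^{1/2}$, over $\mathrm{Geom}(1-\gamma^{1/2})$ further steps.

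We also allow more general increments than (1).

**Definition 2 (Monotone Rules)** *A monotone rule is a deterministic map from all agents' gradients $g_0,\dots,g_t$ to $d_t$ with two properties. A coordinate's increment is zero if its gradient entries so far are all zero. It is nonnegative if they are all nonnegative.*

Examples include (1) with arbitrary nonnegative step sizes, heavy-ball momentum, AdaGrad, and Adam. So that one rule acts in every dimension, we identify each $\theta_i$ with a finitely supported sequence.

### B. Belief Exchange and Hitting Times

Following [1], beliefs about each source $j$ are averaged after the parameter update:

$$\hat\theta^i_{j,t+1}=\sum_l[W_{j,t}]_{il}\big(\hat\theta^l_{j,t}+\mathbb 1_{\{l=j\}}d_{j,t}\big).\tag{3}$$

The matrices $W_{j,t}$ are deterministic and row stochastic, with $[W_{j,t}]_{jj}=1$. The weights are *shared* if there are stochastic matrices $P_t$ such that every $W_{j,t}$ agrees with $P_t$ outside row $j$.

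For time-invariant weights, let $T_j$ be the time at which the chain $W_j$ reaches $j$. The *hitting time* is $\tau=\max_{i,j}\mathbb E_i[T_j]$, which we assume finite. For shared weights it is the maximal hitting time of $P$.

Unrolling (3) gives

$$\hat\theta^i_{j,t}=\sum_{s<t}f^i_j(s,t)\,d_{j,s},\qquad f^i_j(s,t):=[W_{j,t-1}\cdots W_{j,s}]_{ij}.\tag{4}$$

Since $j$ is absorbing, $f^i_j(s,t)$ is nonincreasing in $s$. Suppose a coordinate $x$ of agent $j$ is zero through time $s$ and nondecreasing through time $t$. Then agent $i$'s belief about it satisfies

$$0\le\hat x(t)\le f^i_j(s,t)\,x(t).\tag{5}$$

**Definition 3 (Slow Intervals)** *An integer interval $[s,s')$ is slow if there are a listener $i$ and a nonempty set of speakers $J\not\ni i$ with $|J|^{-1}\sum_{j\in J}f^i_j(s,t)\le1/4$ for all $t\in[s,s')$.*

**Lemma 1 (Lengths of Slow Intervals)** *(i) For time-invariant weights, every interval of length $\lceil\tau/4\rceil$ is slow with one speaker. (ii) For shared weights, possibly time-varying, every interval of length $\lceil N/4\rceil$ is slow.*

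*Proof:* (i) Here $1-f^i_j(s,t)=\mathbb P_i(T_j>t-s)$. Let $m=\lceil\tau/4\rceil-1$. If $\mathbb P_i(T_j>m)<3/4$ for all $i\ne j$, then $m\ge1$ and the Markov property gives $\tau\le4m<\tau$. Hence some pair has $\mathbb P_i(T_j>m)\ge3/4$.

(ii) Now $f^i_j(s,t)$ is the probability that a walk from $i$ with transitions $P_{t-1},\dots,P_s$ visits $j$. Thus $\sum_{j\ne i}f^i_j(s,t)\le t-s\le(N-1)/4$. Take $J=\mathcal N\setminus\{i\}$. ■

## IV. Complexity of Networked Policy Gradient Play in Markov Potential Games

### A. Lower Bounds

Fix two smooth nondecreasing functions:

- $\psi$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.
- $\phi$ satisfies $|\phi|\le2$, $\phi(x)=x$ on $[0,3/2]$, and $\phi'=0$ outside $(-2,2)$.

Let $\ell\ge4\|\phi''\|_\infty$ be an absolute constant that bounds the Hessians of the three constructions below. Put

$$K=\Big\lfloor\frac{L\Delta}{64\,\ell\,\epsilon^2}\Big\rfloor,$$

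and assume throughout that $\epsilon$ is small enough that $K\ge1$.

**Lemma 2 (Realization as a Game)** *Let $U$ be smooth with $U(0)=0$, $|U|\le4K$, and $\|\nabla^2U\|\le\ell$. Let $\rho=4\ell\epsilon/L$. There is a two-state, identical-interest game in $\mathcal C(L,\Delta)$, with bounded rewards and bounded Lipschitz scores, such that $\nabla u(\theta)=4\epsilon\nabla U(\theta/\rho)$. Its sampled gradients always equal $\xi_{i,t}\nabla_iu(\hat\theta^i_t)$ for some $\xi_{i,t}\in[0,4]$.*

*Proof:* Set $u(\theta)=(L\rho^2/\ell)U(\theta/\rho)$. Then $|u|\le\Delta$ and $\|\nabla^2u\|\le L$, so $\nabla u$ is bounded.

Take $\gamma=1/2$ and actions $\pm1$. The initial state pays everyone $2\Delta a_1$ and leads to an absorbing state with zero reward. At the initial state let

$$\pi_{1,\theta}(a_1)=\tfrac12\Big(1+\frac{a_1u(\theta)}{2\Delta}\Big)\in\big[\tfrac14,\tfrac34\big].$$

All other action distributions are uniform. Every agent's value is then $u$. The estimator (2) is zero at the absorbing state. At the initial state it equals $2\nabla_iu/(1+a_1u/(2\Delta))$, evaluated at $\hat\theta^i_t$. ■

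These games satisfy Assumptions 5–6 of [1]. In the lower bounds we work with $U$ in the coordinates $\theta/\rho$. There, a step size of at most $1/L$ moves each agent by its partial gradient times a factor in $[0,4/\ell]$. Agents not mentioned in a construction own unused coordinates.

**Theorem 1 (Sampled Gradients)** *Let $0=t_0<\dots<t_K$, and suppose each $I_k=[t_{k-1},t_k)$ is slow. There is a game in $\mathcal C(L,\Delta)$ on which (1), with sampled or exact gradients and any step sizes in $[0,1/L]$, satisfies $\|\nabla u(\theta_t)\|\ge2\epsilon$ for all $t<t_K$ on every sample path.*

*Proof:* The listener of $I_k$ owns a coordinate $y_k$. Each of its $n_k$ speakers $j$ owns a coordinate $x_{k,j}/\sqrt{n_k}$. Let $\bar x_k$ be the mean of the $x_{k,j}$, fix $y_0=1$, and define

$$U=\sum_{k=1}^K\Big[\psi(y_{k-1})\frac1{n_k}\sum_j\phi(x_{k,j})+\psi(\bar x_k)\phi(y_k)\Big].$$

In the owned coordinates, each of the $2K$ terms has a Hessian bounded by an absolute constant. Each coordinate occurs in at most two terms, so Lemma 2 applies. All partial derivatives are nonnegative on the nonnegative orthant, so all coordinates are nondecreasing.

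We show by induction on $k\ge1$ that $y_k(t)=0$ for $t\le t_k$. The $x_{k,j}$ are zero through time $t_{k-1}$. This is trivial for $k=1$, and otherwise follows from the induction hypothesis and $\psi(0)=\psi'(0)=0$.

As long as $y_k=0$, each $x_{k,j}$ increases by at most $(4/\ell)\phi'(x_{k,j})\le2-x_{k,j}$, and so stays at most $2$. By (5), the listener's belief about $\bar x_k$ is then at most $1/2$ during $I_k$. Its partial derivative in $y_k$ therefore stays zero, which completes the induction.

For $t<t_K$, take the least $k$ with $y_k<1$. If $\bar x_k\ge1$, then $\partial U/\partial y_k\ge1$. Otherwise at least a third of the $x_{k,j}$ are below $3/2$, and each gives a partial derivative of at least $n_k^{-1/2}$. In both cases $\|\nabla U\|\ge1/2$. ■

Long steps defeat this game, since a small share of a huge move already crosses the listener's threshold. The next construction sets each threshold after seeing the speaker's move. At every smaller scale, a decoy coordinate keeps the gradient large without advancing the chain.

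**Theorem 2 (Arbitrary Step Sizes and Momentum)** *Suppose each $I_k$ in Theorem 1 is slow with one speaker. For every monotone rule with exact gradients, there is a game in $\mathcal C(L,\Delta)$ on which $\|\nabla u(\theta_t)\|\ge2\epsilon$ for all $t<t_K$.*

*Proof:* Rescaling preserves monotone rules. The speaker of $I_k$ owns $x_k$, and the listener owns $z_{k,0},z_{k,1},\dots$. Let $\psi_r(x)=\psi(2^{-r}x)$ and $\beta_r=\psi_r-\psi_{r+1}$. Then $\beta_r$ is nonnegative and vanishes outside $(2^{r-1},2^{r+1})$. Define

$$C_m(x,z)=\sum_{r<m}\beta_r(x)\phi(z_r)+\psi_m(x)\phi(z_m),\qquad C_\infty(x,z)=\sum_{r\ge0}\beta_r(x)\phi(z_r).$$

In each expression the coefficients of the $\phi(z_r)$ sum to $\psi(x)$, and at most two are nonzero. For integers $m_k\ge0$ to be chosen, write $y_k=z_{k,m_k}$ and $y_0=1$, and set

$$U=\sum_{k=1}^K\big[\psi(y_{k-1})\phi(x_k)+C_{m_k}(x_k,z_k)\big].$$

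At any point, each row of $\nabla^2U$ has at most four nonzero entries, all bounded by an absolute constant. So Lemma 2 applies for every choice of the $m_k$.

Let $U^{(k)}$ consist of the first $k$ brackets, with $C_\infty$ in the last one. It involves only $m_1,\dots,m_{k-1}$. During $I_k$, we give each agent the partial gradient of $U^{(k)}$ at its belief. Afterward we choose $m_k$ as the least $m\ge0$ with $x_k(t_k-1)<2^{m+1}$.

*Step 1: all answers are nonnegative.* Suppose this holds before time $t$. Then all coordinates are nondecreasing through time $t$, and all beliefs are nonnegative. The variables $x_k,z_k$ receive only zeros before $t_{k-1}$. By (5), the listener's belief about $x_k$ has been at most $x_k/4$ so far during $I_k$. Since $\beta_r$ vanishes up to $2^{r-1}$,

$$t\in I_k,\quad x_k(t)\le2^{r+1}\quad\Longrightarrow\quad z_{k,r}\text{ and all beliefs about it are zero at time }t.\tag{6}$$

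The only possibly negative terms in an answer are $\beta_r'(x_k)\phi(\hat z_{k,r})$, which the speaker evaluates at the true $x_k$. For $t\in I_k$ they vanish by (6). For $t\ge t_k$ only $r<m_k$ occurs. Then $x_k(t)\ge x_k(t_k-1)\ge2^{m_k}\ge2^{r+1}$, so $\beta_r'(x_k)=0$.

*Step 2: the answers are those of $U$.* Let $t\in I_k$ and $m=m_k$. The difference $U-U^{(k)}$ consists of the later brackets and

$$\psi_{m+1}(x_k)\phi(z_{k,m})-\sum_{r>m}\beta_r(x_k)\phi(z_{k,r}).$$

We have $x_k(t)<2^{m+1}$. The speaker's derivative of the displayed expression therefore vanishes by (6). The listener's derivatives vanish because its belief about $x_k$ is below $2^{m-1}$. All variables of the later brackets, and all beliefs about them, are zero, and those brackets have zero gradient there. The simulated run is thus the run on $U$.

*Step 3: the true gradient is large.* For $t<t_K$ we have $y_K=0$. Take the least $k$ with $y_k<1$.

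- If $x_k<1$, then $\partial U/\partial x_k\ge\phi'(x_k)=1$, because all coefficients in $C_{m_k}$ are nondecreasing on $[0,1]$.
- If $x_k\ge2^{m_k}$, then $\partial U/\partial y_k\ge1$.
- If $1\le x_k<2^{m_k}$, then $t\in I_k$ by the choice of $m_k$. Some $\phi(z_{k,r})$ has coefficient at least $1/2$, and $x_k<2^{r+1}$ for this $r$. By (6), $z_{k,r}=0$, so $\partial U/\partial z_{k,r}\ge1/2$. ■

By Lemma 1, both theorems give at least $K\tau/4=\Omega(\tau L\Delta/\epsilon^2)$ iterations on every time-invariant network.

### B. A Matching Upper Bound

**Assumption 1 (Reversible Weights)** *The weights are shared. All $P_t$ are reversible with respect to one positive probability vector $\mu$ and have diagonal entries at least $h>0$. For some integer $T_B\ge1$, every average $\bar P_t=T_B^{-1}\sum_{s=t}^{t+T_B-1}P_s$ has maximal hitting time at most $\tau$.*

Individual graphs may be disconnected. For time-invariant weights we take $T_B=1$.

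**Assumption 2 (Gradient Noise)** *Given the history $\mathcal F_t$, the stacked vector $g_t$ has mean $\bar g_t=(\nabla_iu(\hat\theta^i_t))_i$ and satisfies $\mathbb E[\|g_t-\bar g_t\|^2|\mathcal F_t]\le\sigma^2$.*

The estimator (2) has this mean when agent $i$'s episodes follow $\Pi_{\hat\theta^i_t}$. Remark 1 treats episodes in which each agent acts on its own belief.

Write $b_t=\bar g_t-\nabla u(\theta_t)$. Smoothness and the identity $2\langle\nabla u,\bar g\rangle=\|\nabla u\|^2+\|\bar g\|^2-\|b\|^2$ give, for deterministic step sizes,

$$\sum_{t<T}\alpha_t\mathbb E\big[\|\nabla u(\theta_t)\|^2+\|\bar g_t\|^2\big]\le2\Delta+\sum_{t<T}\mathbb E\big[L\|d_t\|^2+\alpha_t\|b_t\|^2\big].\tag{7}$$

For a vector-valued function $f$ on $\mathcal N$, let $\mu f=\sum_i\mu_if(i)$ and $\|f\|_\mu^2=\sum_i\mu_i\|f(i)\|^2$. The Dirichlet form of a $\mu$-reversible matrix $P$ is

$$\mathcal D(f)=\langle f,(I-P)f\rangle_\mu=\tfrac12\sum_{i,l}\mu_iP_{il}\|f(i)-f(l)\|^2.$$

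**Lemma 3 (Joint Gradient Error)** *Let $P$ be $\mu$-reversible with maximal hitting time at most $\tau$. Let $e:\mathcal N\to\mathbb R^M$ satisfy $e_i(i)=0$ for all $i$. Then $\|e\|_\mu^2\le2\tau\mathcal D(e)$. Moreover, every $L$-Lipschitz map $F=(F_1,\dots,F_N)$ from $\mathbb R^M$ to a product of Hilbert spaces satisfies*

$$\sum_i\|F_i(\theta+e(i))-F_i(\theta)\|^2\le6\tau L^2\mathcal D(e).$$

*Proof:* Fix $j$ and let $q(i)=\mathbb E_i[T_j]$, so that $(I-P)q=1$ off $j$. A scalar $f$ with $f(j)=0$ has $\mu f=\langle f,(I-P)q\rangle_\mu$. In particular $\mathcal D(q)=\mu q\le\tau$. Cauchy–Schwarz, applied to each coordinate of $f-f(j)$, gives the classical bound

$$\|f(j)-\mu f\|^2\le\tau\mathcal D(f)\quad\text{for all }f\text{ and }j.\tag{8}$$

Since $e_j(j)=0$, both $\|\mu e_j\|^2$ and $\|e_j-\mu e_j\|_\mu^2$ are at most $\tau\mathcal D(e_j)$. Summing over the blocks $j$ proves the first claim.

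Now let $f(l)=F(\theta+e(l))$, and apply (8) to block $i$ at vertex $i$:

$$\sum_i\|f_i(i)-\mu f_i\|^2\le\tau\sum_i\mathcal D(f_i)=\tau\mathcal D(f)\le\tau L^2\mathcal D(e).$$

Also $\|\mu f-F(\theta)\|^2\le L^2\|e\|_\mu^2\le2\tau L^2\mathcal D(e)$. The triangle inequality and $(1+\sqrt2)^2\le6$ finish the proof. ■

Bounding each agent's error separately by $L\|e(i)\|$ would lose a factor $N$ here for uniform $\mu$, and hence a factor $\sqrt N$ in the step size below.

**Theorem 3 (Rate for Reversible Weights)** *Suppose Assumptions 1–2 hold for a game in $\mathcal C(L,\Delta)$. For deterministic step sizes $0\le\alpha_t\le\bar\alpha:=h/(108\,T_B^2\tau L)$,*

$$\sum_{t<T}\alpha_t\mathbb E\|\nabla u(\theta_t)\|^2\le2\Delta+3L\sigma^2\sum_{t<T}\alpha_t^2.$$

*Proof:* Set $\alpha_t=0$ for $t\ge T$, and let $e_t(i)=\hat\theta^i_t-\theta_t$. Let $\mathcal D_t$ and $\bar{\mathcal D}_t$ be the forms of $P_t$ and $\bar P_t$. Define

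$$A=\sum_{t\ge0}\mathbb E\mathcal D_t(e_t),\quad\bar A=\sum_{t<T}\mathbb E\bar{\mathcal D}_t(e_t),\quad G=\sum_{t<T}\alpha_t\mathbb E\|\bar g_t\|^2,\quad Z=\sum_{t<T}\mathbb E\|d_t\|^2.$$

The last three are finite because $\nabla u$ is Lipschitz.

By (3), $e_{t+1}=\Lambda(P_te_t-v_t)$. Here block $j$ of $v_t(i)$ is $(1-[P_t]_{ij})d_{j,t}$, and $\Lambda$ is the orthogonal projection that zeroes each agent's own block. The spectrum of $P_t$ lies in $[2h-1,1]$, so $\|P_te\|_\mu^2\le\|e\|_\mu^2-2h\mathcal D_t(e)$. Therefore

$$\mathbb E[\|e_{t+1}\|_\mu^2|\mathcal F_t]\le\|e_t\|_\mu^2-2h\mathcal D_t(e_t)+2\alpha_t\|e_t\|_\mu\|\bar g_t\|+\mathbb E[\|d_t\|^2|\mathcal F_t].$$

Summing from $e_0=0$, and using Lemma 3 for $\bar P_t$ together with Cauchy–Schwarz, gives

$$hA\le\sqrt{2\tau\bar\alpha\bar AG}+Z/2.\tag{9}$$

Next we compare $\bar A$ with $A$. Since $\Lambda e_t=e_t$, we have $\|e_{t+1}-e_t\|_\mu^2\le4\mathcal D_t(e_t)+2\|d_t\|^2$. For $t\le s<t+T_B$,

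$$\mathcal D_s(e_t)\le2\mathcal D_s(e_s)+4\|e_s-e_t\|_\mu^2\le2\mathcal D_s(e_s)+4T_B\sum_{r=t}^{t+T_B-1}\|e_{r+1}-e_r\|_\mu^2.$$

Averaging over $s$ and summing over $t$ yields $\bar A\le18T_B^2A+8T_B^2Z$. Put $\kappa=18T_B^2/h$. By (9), $\bar A\le\kappa\sqrt{2\tau\bar\alpha\bar AG}+\kappa Z$, and hence

$$\bar A\le2\kappa^2\tau\bar\alpha G+2\kappa Z.$$

Lemma 3 with $F=\nabla u$ gives

$$\|b_t\|^2\le6\tau L^2\bar{\mathcal D}_t(e_t).\tag{10}$$

Since $\bar\alpha=1/(6\kappa\tau L)$, it follows that $\sum_t\alpha_t\mathbb E\|b_t\|^2\le L\bar A/\kappa\le G/3+2LZ$. Thus (7) becomes

$$\sum_{t<T}\alpha_t\mathbb E\|\nabla u(\theta_t)\|^2+\tfrac23G\le2\Delta+3LZ.$$

Finally, $Z\le\bar\alpha G+\sigma^2\sum_{t<T}\alpha_t^2$ and $3L\bar\alpha\le2/3$. ■

With the constant step size $\min\{\bar\alpha,\epsilon^2/(6L\sigma^2)\}$, the average of $\mathbb E\|\nabla u(\theta_t)\|^2$ over $t<T$ is at most $\epsilon^2$ once

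$$T\ge\frac{432\,T_B^2}{h}\cdot\frac{\tau L\Delta}{\epsilon^2}+\frac{24\,\sigma^2L\Delta}{\epsilon^4}.$$

The second term does not involve the network. For general unbiased oracles of variance $\sigma^2$, its order is optimal even for a single agent [15].

Theorems 2 and 3 together settle the noise-free case.

**Corollary 1 (Exact Order)** *Let the weights be time-invariant with hitting time $\tau$ and satisfy Assumption 1. With exact gradients, let $T_\epsilon$ be the worst-case time over $\mathcal C(L,\Delta)$ that the best monotone rule needs to reach an $\epsilon$-stationary point. Then*

$$\frac{1}{512\,\ell}\cdot\frac{\tau L\Delta}{\epsilon^2}\le T_\epsilon\le\frac{216}{h}\cdot\frac{\tau L\Delta}{\epsilon^2}.$$

**Remark 1 (Joint Episodes)** *Suppose episodes follow $\Pi=\prod_n\pi_{n,\hat\theta^n_t}$, and Assumptions 5–6 of [1] hold. Let $R$ bound the rewards, and let the joint score $\nabla\log\Pi_\theta$ be bounded by $B$ and $\mathcal L$-Lipschitz. Then Theorem 3 holds for sampled gradients of conditional variance at most $\sigma^2$, with*

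$$L=\frac{R\mathcal L}{(1-\gamma)^2}+\frac{(1+\gamma)RB^2}{(1-\gamma)^3}.$$

*Proof:* The formula for $\bar g_t$ entered only through (10). Now $\bar g_{i,t}=F_i(\hat\theta^i_t;\Pi)$, where

$$F_i(x;\Pi)=\sum_{k\ge0}\gamma^k\,\mathbb E_\Pi\Big[r_{i,k}\sum_{m\le k}\nabla_i\log\Pi_x(a_m|\mathsf s_m)\Big],\qquad F(\theta;\Pi_\theta)=\nabla u(\theta).$$

Put $\delta^2=6\tau\bar{\mathcal D}_t(e_t)$. The map $F(\cdot;\Pi)$ is $R\mathcal L(1-\gamma)^{-2}$-Lipschitz, so Lemma 3 gives $\|\bar g_t-F(\theta_t;\Pi)\|\le R\mathcal L(1-\gamma)^{-2}\delta$.

Fisher information adds over independent agents. Hence, at each state, $x\mapsto(\sqrt{\pi_{n,x}})_n$ is $B/2$-Lipschitz into a product of $L^2$ spaces. By Lemma 3 and subadditivity of squared Hellinger distance, $\Pi$ and $\Pi_{\theta_t}$ differ by at most $B\delta/2$ in total variation at each state. Coupling the first $k+1$ steps gives

$$\|F(\theta_t;\Pi)-\nabla u(\theta_t)\|\le\sum_k\gamma^k(k+1)^2RB^2\delta.$$

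The two bounds add up to $L\delta$, which is (10). The same comparison between two parameter vectors shows that $\nabla u$ is $L$-Lipschitz. ■

### C. General Time-Invariant Weights

Without Assumption 1, the hitting time still determines the complexity up to a logarithm. This logarithm cannot be removed by any choice of step sizes in (1).

**Theorem 4 (A Sharp Logarithmic Gap)** *Consider (1) with exact gradients.*

*(i) For any time-invariant weights, some step-size schedule reaches an $\epsilon$-stationary point of every game in $\mathcal C(L,\Delta)$ within $O(\tau\log N\cdot L\Delta/\epsilon^2)$ iterations.*

*(ii) For every power of two $N\ge64$, there are time-invariant weights with $\tau=2$ and a game in $\mathcal C(L,\Delta)$ such that, for all step sizes $\alpha_t\ge0$, we have $\|\nabla u(\theta_t)\|\ge2\epsilon$ whenever $t\le\frac12(K-1)\log_2(N/32)$.*

*Proof:* (i) We communicate for many rounds between updates, as in [6]. Let $\delta=1/(2\sqrt N)$ and $m=\lceil2\tau\rceil\lceil\log_2(1/\delta)\rceil$. Markov's inequality and the Markov property give $\mathbb P_i(T_j>km)\le\delta^k$.

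Take $\alpha_t=1/(2L)$ if $m$ divides $t$, and $\alpha_t=0$ otherwise. By (4),

$$\|b_{km}\|\le\sqrt NL\sum_{r<k}\delta^{k-r}\|d_{rm}\|.$$

Since $\sum_{p\ge1}\delta^p\le1/\sqrt N$, Young's convolution inequality gives $\sum_k\|b_{km}\|^2\le\frac14\sum_k\|g_{km}\|^2$ over any initial segment. Then (7) yields $\sum_k\|\nabla u(\theta_{km})\|^2\le4L\Delta$, which proves (i).

(ii) Let $n=N/2$. Let $H$ be the Kronecker product of a Hadamard matrix of order $n/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Its entries are $\pm1$, and it satisfies $H\mathbf 1=0$ and $\|H\|=\sqrt{2n}$.

Split the agents into two teams, each labeled $1,\dots,n$. If source $b$ is in the other team and $H_{ab}=1$, agent $a$ puts weight $1/2$ on the source and $1/2$ on itself. Otherwise it puts weight $1$ on the source. Thus $\tau=2$.

Agent $a$ of team $k\bmod2$ owns $x_{k,a}/\sqrt n$. Fix $x_0=\mathbf 1$, let $\chi(w)=1-\psi(|w|)$, and define

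$$U=\frac1n\sum_{k=1}^K\sum_{a=1}^n\psi(\bar x_{k-1})\,\chi\Big(\frac{(Hx_{k-1})_a}{\sqrt n}\Big)\,\phi(x_{k,a}).$$

The linear map $(x_{k-1},x_k)\mapsto(\bar x_{k-1}\mathbf 1,Hx_{k-1}/\sqrt n,x_k)$ has norm at most $2$. So the Hessian in the owned coordinates is bounded by an absolute constant, and Lemma 2 applies.

We claim that $x_k=v_k\mathbf 1$ with $v_k$ nondecreasing in time. Suppose this holds through time $t$, and put

$$\lambda_k=\sum_{s<t}2^{-(t-s)}\big(v_k(s+1)-v_k(s)\big)\in[0,v_k].$$

Agent $a$ knows its own team's variables exactly. Its belief about a layer $x_k$ of the other team is $v_k\mathbf 1-\lambda_k(\mathbf 1+H_{a\cdot})/2$. Since $\chi(0)=1$ and $\chi'(0)=0$, each owner of layer $k$ computes a partial derivative equal to $n^{-1/2}$ times

$$\psi\big(v_{k-1}-\tfrac12\lambda_{k-1}\big)\,\chi\big(\tfrac{\sqrt n}2\lambda_{k-1}\big)\,\phi'(v_k)+\tfrac12\psi'(v_k)\big[\phi(v_{k+1})+\phi(v_{k+1}-\lambda_{k+1})\big].\tag{11}$$

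The second term is absent for $k=K$. This quantity is nonnegative and independent of $a$, which proves the claim.

Let $s_k$ be the first time at which (11) is positive, so that $v_k=0$ through time $s_k$. If $t=s_{k+1}$ is finite, the first term for layer $k+1$ is positive at $t$. Hence $v_k>1/2$ and $\lambda_k<2/\sqrt n$. But $\lambda_k\ge2^{-(t-s_k)}v_k$, so

$$s_{k+1}-s_k>\log_2(\sqrt n/4)=\tfrac12\log_2(N/32).$$

For $t\le s_K$, take the least $k$ with $v_k<1$. The $n$ true partial derivatives in layer $k$ are each at least $n^{-1/2}$, so $\|\nabla U\|\ge1$. ■

The weights in (ii) are not shared. Some of them vanish, so they lie outside the positivity condition in Assumption 3 of [1].

## V. Network Examples

In the experiments of [1], each agent keeps weight $0.3$ and divides $0.7$ equally among its neighbors. On a fixed connected undirected graph, these weights satisfy Assumption 1 with $h=0.3$. Corollary 1 and standard hitting times [10] give the following orders.

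| Graph | $T_\epsilon\big/(L\Delta/\epsilon^2)$ |
|---|---|
| Complete graph, star, bounded-degree expander | $\Theta(N)$ |
| Two-dimensional square torus | $\Theta(N\log N)$ |
| Ring, as used in [1] | $\Theta(N^2)$ |
| Lollipop | $\Theta(N^3)$ |

With shared weights and step sizes up to $1/L$, no time-varying network improves on the factor $N$, by Lemma 1(ii) and Theorem 1. Weights that depend on the source can do so. Copying beliefs along shortest paths makes $\tau$ equal to the diameter, so Theorem 4(i) gives a factor $O(\log^2N)$ on expanders.

Time variation has a limited cost when the matrices $P_t$ are symmetric. Under Assumptions 1–3 of [1], $\bar P_t$ has entries at least $h/T_B$ on a connected graph. The commute-time identity then gives $\tau\le N^2T_B/h$. For fixed $h$ and $T_B$, Theorem 3 yields a factor $O(N^2)$, and the ring shows that this order is needed.

The weights of [1] are not symmetric on irregular graphs, and time variation can then be much more costly. Consider the sequence of [12]. One agent $j$ is always a leaf, the others are labeled $0,\dots,n-1$ with $n=N-1$, and the graph at time $t$ is the star centered at $t\bmod n$. This sequence satisfies Assumptions 1–3 of [1].

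**Corollary 2 (Rotating Stars)** *For these graphs, the weights of [1], and $N\ge15$, Theorems 1 and 2 hold with $t_K\ge\frac K8(10/3)^{N-2}$.*

*Proof:* Fix $s$ and write $f_t(i)=f^i_j(s,t)$. Let $c_t=\max_{s\le r\le t}f_r(r\bmod n)$, so that $c_s=0$. A leaf $i\ne j$ satisfies $f_{t+1}(i)\le0.3f_t(i)+0.7c_t$.

Extend the schedule periodically to negative times. For $t>s$, an agent that was last the center at time $t-1-a$ then has $f_t(i)\le c_{t-1}+0.3^a$. The current center has $a=n-1$, so $c_t\le(t-s)\,0.3^{n-1}$.

The center's neighbors are $j$ and one agent for each $a=0,\dots,n-2$. Its next value is therefore at most

$$c_t+\frac{0.7}n\Big(1+\sum_{a\ge0}0.3^a\Big)=c_t+\frac{1.7}n.$$

Leaf updates preserve this bound, so $f_t(i)\le c_t+1.7/n$ for all $i\ne j$. For $n\ge14$ and $t-s\le\frac18(10/3)^{n-1}$, this is at most $1/4$. Every interval of length $\lceil\frac18(10/3)^{N-2}\rceil$ is thus slow with one speaker. ■

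Each of these stars, held fixed, costs only a factor $\Theta(N)$.

## VI. Conclusion

On every time-invariant network, averaging of beliefs slows policy gradient play by at least the order of the hitting time in the worst case. With exact gradients, no monotone rule avoids this cost. A constant step size attains it for reversible shared weights with self-weights bounded below.

The lower bounds concern the belief update (3) and the stated update rules, and do not apply to all distributed algorithms. For time-varying networks, our bounds need not match on each individual sequence, and the best dependence on $h$ and $T_B$ remains open.

## References

[1] S. Aydın and C. Eksin, "Policy gradient play over time-varying networks in Markov potential games," in *62nd IEEE Conference on Decision and Control*, 2023.

[2] S. Aydin and C. Eksin, "Policy gradient play with networked agents in Markov potential games," in *Learning for Dynamics and Control Conference*, 2023, pp. 184–195.

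[3] S. Aydin and C. Eksin, "Almost sure convergence of networked policy gradient over time-varying networks in Markov potential games," *arXiv:2410.20075*, 2024.

[4] T. Tatarenko and A. Nedić, "Geometric convergence of distributed gradient play in games with unconstrained action sets," *arXiv:1907.07144*, 2019.

[5] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," *arXiv:1804.02729*, 2018.

[6] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," in *International Conference on Machine Learning*, 2021.

[7] R. Luo, A. Rodomanov, and S. U. Stich, "Efficient gradient methods for distributed saddle problems," *arXiv:2605.18604*, 2026.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

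[9] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.

[11] N. Shimizu and T. Shiraga, "Reversible random walks on dynamic graphs," *arXiv:2102.08002*, 2021.

[12] C. Avin, M. Koucký, and Z. Lotker, "Cover time and mixing time of random walks on dynamic graphs," *Random Structures & Algorithms*, vol. 52, 2018.

[13] A. Olshevsky and J. N. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," *arXiv:1104.0454*, 2011.

[14] K. Zhang, A. Koppel, H. Zhu, and T. Başar, "Global convergence of policy gradient methods to (almost) locally optimal policies," *SIAM Journal on Control and Optimization*, vol. 58, no. 6, pp. 3586–3612, 2020.

[15] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.
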